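# A Short Proof of Convergence for Training GANs with Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized optimal transport is a standard objective for training generative models. Sanjabi, Ba, Razaviyayn and Lee proved that stochastic gradient descent on this objective approaches stationarity even when the discriminator is solved only approximately. Their proof passes through the stability of optimal plans, the Lipschitz continuity of the gradient, and a separate reformulation of the dual for each regularizer. We give a self-contained proof that needs none of these steps. One inequality for the duality gap bounds the gradient error, and freezing the optimal plan gives the descent inequality. The proof covers both the KL and the norm-2 regularizers and recovers the original bounds. It also removes the regularization weight from the curvature constant and the support size from the gradient error.

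## 1 Introduction

Wasserstein GANs [2] fit a generator by minimizing a transport cost between the generated distribution and the data. Regularizing this cost [3] makes its dual an unconstrained concave problem [4, 5], which plays the role of the discriminator. In practice that problem is never solved exactly, so the generator is trained with biased gradients.

Sanjabi et al. [1] quantified the effect of this bias. Let $h_\lambda$ be the objective with regularization weight $\lambda$, and suppose that each discriminator is solved to accuracy $\epsilon$. Their main result [1, Theorem 4.2 and equation (8)] is that $T$ steps of stochastic gradient descent (SGD) give
$$\min_{1\le t\le T}\mathsf E\|\nabla h_\lambda(\theta_t)\|^2\le O\big(\sqrt{L/T}\big)+O(\epsilon/\lambda),\qquad L=L_1+L_0^2/\lambda, \tag{1}$$
where $L_0$ and $L_1$ are Lipschitz constants of the cost and of its gradient. The result rests on a duality lemma, a smoothness theorem and a gradient error theorem [1, Lemma 2.1, Theorems 3.1 and 4.1]. We assume none of them.

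Our argument starts from two observations. First, SGD needs only an *upper* quadratic bound on the objective, and a minimum over transport plans inherits that bound directly from the cost. There is then no need to study how the optimal plan moves. Second, the duality gap is an average of nonnegative scalar terms, so it can be estimated one pair of points at a time.

### 1.1 Related works and contributions

We know of no complete proof of (1) other than that of [1], but its parts have been revisited. Houdard et al. [6] prove differentiability using a continuous selection of dual solutions and an envelope theorem. Eckstein and Nutz [7, Proposition 3.12] prove stability of entropic plans by an entropy comparison. Closest to our error estimate, Daniels et al. [8, Theorem 4.3] bound the error of the plan by the dual suboptimality, assuming strong convexity in $\ell_1$. For KL, this assumption holds with modulus $\lambda$ on probability vectors, whereas an inexact discriminator can produce mass larger than one. Mokrov et al. [9, Theorem 2] identify the gap with a relative entropy in the semi-dual, where the mass is normalized. Square-root errors from inexact inner problems also appear in [10].

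Our tools are classical. The scalar entropy inequality below, which we reprove, is the one behind Kemperman's proof of Pinsker's inequality [11]. Minima of uniformly smooth functions are known to be semiconcave [12], and differentiating a value function by squeezing it is the sandwich argument of [13]. Step sizes independent of the regularization were obtained for entropic Gromov–Wasserstein problems by Marks et al. [14], who credit the technique to Houry et al. The final SGD calculation is the standard one [15, 1, 16].

Our contribution is to combine these tools into a shorter route to (1).

- We get differentiability and the descent inequality from one sandwich. This takes Danskin's theorem, plan stability and Lipschitz smoothness out of the convergence proof, and improves $L$ to $L_1$.
- We get the gradient error by applying Cauchy–Schwarz to the duality gap. This replaces the two auxiliary constrained programs of [1, Appendix G]. For KL, it also removes a factor that can grow with the support size.
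- We recover the stability and smoothness theorems of [1] from the same gap inequality, with the same constants, although convergence no longer depends on them.

Appendices A–D contain the whole convergence proof. They use only calculus and the inequalities of Jensen and Cauchy–Schwarz. We do not treat the separate Sinkhorn loss objective of [1, Section 4.1].

## 2 Background

Let $\mathbf q$ be the code distribution on $\mathcal X$ and $\mathbf p$ the data distribution on $\mathcal Y$. As in [1, Section 2 and Appendix G], we work with finite supports, here with arbitrary positive weights. Appendix F extends the results to general distributions. We write $\mathbb E$ for expectation under $\mathbf q\times\mathbf p$, and $\mathsf E$ for expectation over the randomness of the algorithm.

For a generator $G_\theta$ with $\theta\in\mathbb R^k$, put $c_\theta(x,y)=c(G_\theta(x),y)$. All gradients are taken in $\theta$.

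### 2.1 Regularized optimal transport

Let $\mathcal U$ be the linear space of discriminators $u(x,y)=\phi(x)-\psi(y)$. We represent a transport plan $\pi$ by its density $n=\pi/(\mathbf q\mathbf p)$. The marginal constraints then describe the set
$$\Pi=\{n\ge0:\ \mathbb E[nu]=\mathbb E[u]\text{ for all }u\in\mathcal U\}.$$
In particular, $\mathbb E[n]=1$ on $\Pi$. For $\lambda>0$, the generative objective is
$$h_\lambda(\theta)=\min_{n\in\Pi}H(n,\theta),\qquad H(n,\theta)=\mathbb E[nc_\theta+\lambda r(n)], \tag{2}$$
where $r(n)=n\log n$ for KL and $r(n)=n^2/2$ for norm-2.

Throughout, we assume that there are constants $L_0,L_1>0$ such that, for all $\theta,\theta'$:

- **(A1)** $\|\nabla c_\theta-\nabla c_{\theta'}\|\le L_1\|\theta-\theta'\|$ at every $(x,y)$.
- **(A2)** For KL, $\|\nabla c_\theta\|\le L_0$ at every $(x,y)$. For norm-2, only $\mathbb E\|\nabla c_\theta\|^2\le L_0^2$ is required.

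For KL, these are hypotheses of [1, Theorem 3.1]. For norm-2, they follow from those of [1, Theorem E.1], with $L_0^2=p_{\max}\hat\ell_0^2$ in the notation used there.

### 2.2 Dual formulation and the duality gap

The discriminator maximizes
$$F(u,\theta)=\mathbb E[u-f(u-c_\theta)] \tag{3}$$
over $u\in\mathcal U$, where $f(v)=\lambda e^{v/\lambda-1}$ for KL and $f(v)=v_+^2/(2\lambda)$ for norm-2. The *pseudo-plan* of $u$ at $\theta$ is $m=f'(u-c_\theta)$. It need not lie in $\Pi$ or have mass one. We call $u$ *$\epsilon$-accurate* at $\theta$ if $F(u,\theta)\ge\sup F(\cdot,\theta)-\epsilon$.

**Lemma 2.1.** *Fix $\theta$.*

*(a) Let $n\in\Pi$, and let $u\in\mathcal U$ have pseudo-plan $m$. Put $w=(n+2m)/3$ for KL and $w=1$ for norm-2. Then*
$$H(n,\theta)-F(u,\theta)\ \ge\ \frac\lambda2\,\mathbb E\Big[\frac{(m-n)^2}{w}\Big]. \tag{4}$$

*(b) The function $F(\cdot,\theta)$ has a maximizer $u_\theta$. Its pseudo-plan $m_\theta$ is the unique minimizer in (2), and $F(u_\theta,\theta)=h_\lambda(\theta)$.*

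The proof is in Appendix A.

**Remark 2.1.1.** *By Cauchy–Schwarz, (4) implies that every scalar or vector function $a(x,y)$ satisfies*
$$\big\|\mathbb E[(m-n)a]\big\|^2\le\frac2\lambda\big(H(n,\theta)-F(u,\theta)\big)\,\mathbb E\big[w\|a\|^2\big]. \tag{5}$$
*Each error and stability estimate below comes from a choice of $a$.*

## 3 One-sided smoothness of the generative objective

The next theorem supplies all the regularity that SGD needs.

**Theorem 3.1.** *The function $h_\lambda$ is differentiable, with $\nabla h_\lambda(\theta)=\mathbb E[m_\theta\nabla c_\theta]$. For all $\theta,\theta'$,*
$$h_\lambda(\theta')\le h_\lambda(\theta)+\langle\nabla h_\lambda(\theta),\theta'-\theta\rangle+\frac{L_1}2\|\theta'-\theta\|^2. \tag{6}$$

Appendix B gives the proof. By (6), any curvature of order $1/\lambda$ in $h_\lambda$ is negative curvature, which does not obstruct descent. For completeness we also recover the two-sided statement, proved in Appendix E.

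**Theorem 3.2.** *The gradient of $h_\lambda$ is $(L_1+L_0^2/\lambda)$-Lipschitz, and*
$$\mathbb E|m_\theta-m_{\theta'}|\le\frac{L_0}{\lambda}\|\theta-\theta'\|.$$
*For norm-2, the same bound holds for $(\mathbb E|m_\theta-m_{\theta'}|^2)^{1/2}$.*

**Remark 3.2.1.** *Plans $\pi,\pi'$ with densities $m,m'$ satisfy $\|\pi-\pi'\|_1=\mathbb E|m-m'|$. If $\mathbf q\mathbf p\le p_{\max}$, they also satisfy $\|\pi-\pi'\|_2^2\le p_{\max}\mathbb E|m-m'|^2$. Hence Theorem 3.2 gives [1, Theorems 3.1 and E.1] with their exact constants.*

## 4 Reaching stationarity with an inexact discriminator

We first bound the bias caused by stopping the discriminator early.

**Theorem 4.1.** *Let $u$ be $\epsilon$-accurate at $\theta$, with pseudo-plan $m$, and put $\bar g=\mathbb E[m\nabla c_\theta]$. Then*
$$\|\bar g-\nabla h_\lambda(\theta)\|\le L_0\Big(\sqrt{\frac{2\epsilon}\lambda}+\frac{4\epsilon}{3\lambda}\Big). \tag{7}$$
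*For norm-2, the second term can be omitted. For KL, the error is also at most $\ell_0\sqrt{2m_{\max}\epsilon/\lambda}$, where $\ell_0^2=\mathbb E\|\nabla c_\theta\|^2$ and $m_{\max}$ is the largest value taken by $m$ or $m_\theta$.*

The proof is in Appendix C. For every $\epsilon$, the norm-2 bound matches that of [1, Appendix G], and the last KL bound improves the one there by a factor $\sqrt2$. The bound (7) does not involve $m_{\max}$ at all.

**Remark 4.1.1.** *Both orders in (7) are needed for KL. Take one-point supports and $\|\nabla c_\theta\|=L_0$. The pseudo-plan $m=1+s$, with $s>0$, has gradient error $L_0s$. Its duality gap is $\lambda(s-\log(1+s))\le\lambda\min(s^2/2,s)$. Thus the error can reach $L_0\max(\sqrt{2\epsilon/\lambda},\epsilon/\lambda)$.*

The method to be analyzed is the following.

> **Algorithm 1** (SGD with a discriminator oracle [1]). Given $\theta_0$, a step size $\alpha$ and a batch size $S$, repeat for $t=0,\dots,T-1$:
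>
> 1. Obtain a discriminator that is $\epsilon$-accurate at $\theta_t$, and let $m_t$ be its pseudo-plan.
> 2. Draw independent samples $x^1,\dots,x^S\sim\mathbf q$ and $y^1,\dots,y^S\sim\mathbf p$.
> 3. Set $g_t=S^{-2}\sum_{i,j}m_t(x^i,y^j)\nabla c_{\theta_t}(x^i,y^j)$ and $\theta_{t+1}=\theta_t-\alpha g_t$.

Let $\mathsf E_t$ denote expectation given $(\theta_t,m_t)$. Then $\bar g_t:=\mathsf E_t g_t=\mathbb E[m_t\nabla c_{\theta_t}]$, so Theorem 4.1 supplies the bias bound $\delta$ in the main theorem.

**Theorem 4.2.** *Let $K>0$ be either $L_1$ or any Lipschitz constant of $\nabla h_\lambda$. Let $\Delta=h_\lambda(\theta_0)-\inf h_\lambda$ be finite. Suppose that $\|\bar g_t-\nabla h_\lambda(\theta_t)\|\le\delta$ and $\mathsf E_t\|g_t-\bar g_t\|^2\le\sigma^2$ for all $t$, and write*
$$R_T=\frac1T\sum_{t=0}^{T}\mathsf E\|\nabla h_\lambda(\theta_t)\|^2.$$

- *If $\sigma^2T<2K\Delta$, the step size $\alpha=1/K$ gives $R_T\le 2K\Delta/T+\delta^2+\sigma^2$.*
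- *If $\sigma^2T\ge2K\Delta$, the step size $\alpha=\sqrt{2\Delta/(K\sigma^2T)}$, read as $0$ when $\Delta=0$, gives $R_T\le\sigma\sqrt{8K\Delta/T}+\delta^2$.*

Appendix D contains the proof. Taking $K$ to be the Lipschitz constant of the gradient gives [1, Theorem 4.2], whose sum omits the term $t=0$. Together with Theorem 4.1, this proves (1).

**Remark 4.2.1.** *The choice $K=L_1$ sharpens (1). If $\epsilon\le\lambda$ and $\sigma^2T\ge2L_1\Delta$, then (7) gives*
$$\min_{1\le t\le T}\mathsf E\|\nabla h_\lambda(\theta_t)\|^2\le\sigma\sqrt{\frac{8L_1\Delta}T}+\frac{8L_0^2\epsilon}\lambda .$$
*A small $\lambda$ still calls for an accurate discriminator. It affects the step size only through $\sigma$ and $\Delta$.*

**Remark 4.2.2.** *If the bias at step $t$ is at most $\delta_t$, the same proof applies with $\delta^2=T^{-1}\sum_{t<T}\delta_t^2$. This recovers [1, Remark 4.2.2].*

## A Proof of Lemma 2.1

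*Proof.* (a) Put $V=u-c_\theta$. Since $\mathbb E[u]=\mathbb E[nu]$,
$$H(n,\theta)-F(u,\theta)=\mathbb E[\lambda r(n)+f(V)-nV]. \tag{8}$$
For norm-2, the integrand is $\frac\lambda2(n-m)^2+n(-V)_+$, which proves (4). For KL, it is $\lambda$ times
$$n\log\frac nm-n+m=(n-m)^2\int_0^1\frac{(1-t)\,dt}{m+t(n-m)}\ \ge\ \frac{(n-m)^2}{2w}.$$
The equality is Taylor's formula at $m$, and it also holds for $n=0$. The inequality is Jensen's, applied to the probability density $2(1-t)$, whose mean is $1/3$.

(b) We have $F(u,\theta)=\mathbb E[c_\theta]+\mathbb E[V-f(V)]$, and $v-f(v)\to-\infty$ as $|v|\to\infty$. So a maximizer $u_\theta$ exists in the finite-dimensional space $\mathcal U$. Its first-order condition is $\mathbb E[(1-m_\theta)u]=0$ for all $u\in\mathcal U$, which says that $m_\theta\in\Pi$.

The integrand of (8) vanishes when $n=m$, so $H(m_\theta,\theta)=F(u_\theta,\theta)$. By (4), every other $n\in\Pi$ has a strictly larger value of $H$. ∎

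## B Proof of Theorem 3.1

*Proof.* Fix $\theta$. By Lemma 2.1,
$$F(u_\theta,\theta')\ \le\ h_\lambda(\theta')\ \le\ H(m_\theta,\theta')\qquad\text{for all }\theta', \tag{9}$$
with equality at $\theta'=\theta$. At that point, both outer functions have gradient $\mathbb E[m_\theta\nabla c_\theta]$. Hence $h_\lambda$ is differentiable there with the same gradient.

Up to a constant, $H(m_\theta,\cdot)$ is an average of the costs, so its gradient is $L_1$-Lipschitz by (A1). Its quadratic upper bound at $\theta$ is the right side of (6). ∎

## C Proof of Theorem 4.1

*Proof.* Use (5) with $n=m_\theta$, for which the gap is at most $\epsilon$. Put $\eta=\epsilon/\lambda$ and $z=\sqrt{2\eta\,\mathbb E[w]}$. The choice $a=\nabla c_\theta$ and (A2) give
$$\|\bar g-\nabla h_\lambda(\theta)\|^2\le2\eta\,\mathbb E\big[w\|\nabla c_\theta\|^2\big]\le L_0^2z^2. \tag{10}$$
For norm-2, $z=\sqrt{2\eta}$. For KL, the choice $a=1$ gives $|\mathbb E[m]-1|\le z$, so
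$$z^2=2\eta\Big(1+\tfrac23\big(\mathbb E[m]-1\big)\Big)\le2\eta+\tfrac43\eta z .$$
Hence $z\le\sqrt{2\eta}+\frac43\eta$, which proves (7). The last claim follows from the first inequality in (10) and $w\le m_{\max}$. ∎

## D Proof of Theorem 4.2

*Proof.* If $\Delta=0$, the iterates stay at a minimizer. Otherwise both step sizes satisfy $0<\alpha\le1/K$. For either choice of $K$, (6) holds with $K$ in place of $L_1$. Write $\nabla_t=\nabla h_\lambda(\theta_t)$. Since $\mathsf E_t\|g_t\|^2\le\|\bar g_t\|^2+\sigma^2$,
$$\begin{aligned}
\mathsf E_th_\lambda(\theta_{t+1})-h_\lambda(\theta_t)
&\le-\alpha\langle\nabla_t,\bar g_t\rangle+\frac\alpha2\|\bar g_t\|^2+\frac{K\alpha^2\sigma^2}2\\
&=\frac\alpha2\big(\|\bar g_t-\nabla_t\|^2-\|\nabla_t\|^2+K\alpha\sigma^2\big).
\end{aligned}$$
The same bound for an exact gradient step from $\theta_T$ gives $\inf h_\lambda-h_\lambda(\theta_T)\le-\frac\alpha2\|\nabla_T\|^2$. Taking expectations and adding these $T+1$ inequalities yields
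$$R_T\le\frac{2\Delta}{\alpha T}+K\alpha\sigma^2+\delta^2 .$$
Substituting the two step sizes gives the two claims. ∎

## E Proof of Theorem 3.2

We exchange the two optimal plans, as in [17, 1, 7], and apply (5).

*Proof.* Write $m,m'$ for the optimal plans at $\theta,\theta'$, and put $d=\|\theta-\theta'\|$. The nonnegative gaps $H(m',\theta)-h_\lambda(\theta)$ and $H(m,\theta')-h_\lambda(\theta')$ add up to
$$s=\mathbb E[(m-m')(c_{\theta'}-c_\theta)].$$
By symmetry, assume that the first is at most $s/2$. Then (5), with $u=u_\theta$ and $n=m'$, reads
$$\big\|\mathbb E[(m-m')a]\big\|^2\le\frac s\lambda\,\mathbb E\big[w\|a\|^2\big],\qquad\text{where }\mathbb E[w]=1 .$$
By (A2), $\mathbb E[w\|\nabla c_\zeta\|^2]\le L_0^2$ for every $\zeta$. Integrating along the segment from $\theta$ to $\theta'$ and using Jensen's inequality gives $\mathbb E[w(c_{\theta'}-c_\theta)^2]\le L_0^2d^2$. The choice $a=c_{\theta'}-c_\theta$ now shows that $s\le L_0^2d^2/\lambda$. Therefore
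$$\big\|\mathbb E[(m-m')a]\big\|\le\frac{L_0d}\lambda\sqrt{\mathbb E\big[w\|a\|^2\big]} .$$
Taking $a=\operatorname{sign}(m-m')$, and $a=m-m'$ for norm-2, proves the stability bounds. Taking $a=\nabla c_\theta$ and using (A1) gives
$$\|\nabla h_\lambda(\theta)-\nabla h_\lambda(\theta')\|\le\big\|\mathbb E[(m-m')\nabla c_\theta]\big\|+\mathbb E\big[m'\|\nabla c_\theta-\nabla c_{\theta'}\|\big]\le\Big(\frac{L_0^2}\lambda+L_1\Big)d .\qquad ∎$$

## F General distributions

Let $\mathbf q,\mathbf p$ be arbitrary probability measures, and put $\mu=\mathbf q\times\mathbf p$. In addition to (A1) and (A2), suppose that each $c_\theta$ is integrable and bounded below. This includes continuous costs on compact domains. We take $\phi,\psi$ to be integrable, and $\Pi$ to be the set of densities of couplings.

Lemma 2.1(a) still holds, since every term of (8) is integrable when the gap is finite. It remains to do without the dual maximizer $u_\theta$. The following duality argument is classical in substance [18].

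**Lemma F.1.** *For every $\theta$, there is $m_\theta\in\Pi$ with $H(m_\theta,\theta)=h_\lambda(\theta)=\sup F(\cdot,\theta)$.*

*Proof.* After adding a constant, assume $c_\theta\ge0$. Let $D=\sup F(\cdot,\theta)$, which is finite and at most $h_\lambda(\theta)$ by (4). The Hahn–Banach theorem extends a linear functional dominated by a finite convex function from a subspace to the whole space, preserving the domination. It therefore extends $\mathbb E$ from the bounded elements of $\mathcal U$ to a linear functional $\Lambda$ satisfying
$$\Lambda(v)\le D+\mathbb E[f(v-c_\theta)]\qquad\text{for all }v\in L^\infty(\mu). \tag{11}$$

Since $f$ is nonnegative and nondecreasing, $\Lambda$ is bounded, and $t\Lambda(\mathbf 1_A)\le D+f(0)+f(t)\mu(A)$ for all real $t$ and measurable $A$. Letting $t\to-\infty$ shows that $\Lambda(\mathbf 1_A)\ge0$. Taking $t$ large shows that $\Lambda(\mathbf 1_A)\to0$ as $\mu(A)\to0$. So $A\mapsto\Lambda(\mathbf 1_A)$ is an absolutely continuous measure. By the Radon–Nikodym theorem, $\Lambda(v)=\mathbb E[mv]$ for some $m\ge0$. This density has the required marginals because $\Lambda$ extends $\mathbb E$.

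At each point, the concave function $v\mapsto mv-f(v-c_\theta)$ has supremum $mc_\theta+\lambda r(m)$. It is attained at $v^*=c_\theta+\lambda r'(m)$, or approached there if $v^*=-\infty$. Insert $v^*$ clipped to $[-j,j]$ into (11). The resulting integrands increase with $j$, starting from the bounded function $-f(-c_\theta)$. Monotone convergence gives $H(m,\theta)\le D$. ∎

Now take a maximizing sequence of discriminators. The bound on $z$ in Appendix C, together with (5) for $a=\operatorname{sign}(m-m_\theta)$, shows that their pseudo-plans converge to $m_\theta$ in $L^1$. Pass to an almost everywhere convergent subsequence and apply Fatou's lemma. Then (4) and (5) hold with $m_\theta$ and $h_\lambda(\theta)$ in place of $m$ and $F(u,\theta)$, under the convention $0/0=0$. In particular, $m_\theta$ is unique.

This is all that Appendix E needs for its bound on $s$. The quantity $s$ is finite because $c_{\theta'}-c_\theta$ is bounded for KL, and both factors are in $L^2$ for norm-2. Hence
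$$H(m_\theta,\theta')-\frac{L_0^2}\lambda\|\theta'-\theta\|^2\ \le\ h_\lambda(\theta')\ \le\ H(m_\theta,\theta').$$
By (A1) and (A2), $H(m_\theta,\cdot)$ can be differentiated under the expectation. This sandwich therefore replaces (9) and proves Theorem 3.1. Theorems 3.2, 4.1 and 4.2 follow as before, with $m_{\max}$ read as an essential supremum.
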